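# When Is the Best Low-Rank Influence Kernel of a Stationary Point Process Stationary?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-rank influence kernels $\sum_{r\le R}\psi_r(x')\phi_r(x)$ were introduced to model non-stationary event data. We ask what they do when the data are stationary and the true kernel has rank greater than $R$. For completely monotone kernels, such as the Omori law, we prove that time dependence gains nothing in $\ell_2$ error at any rank. For delayed excitation, the best fit is non-stationary, and in a rank-one example it raises the expected log-likelihood about $e$ times as much as any stationary fit. The advantage is always bounded: for every marked stationary kernel and every $R$, stationary kernels of rank $180R$ are at least as accurate as non-stationary kernels of rank $R$. A proportional increase in rank is necessary.

## 1 Introduction

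In a self-exciting point process, an influence kernel $k(x',x)$ records how much an event $x'$ raises the rate of a later event $x$. The classical model of Hawkes (1971) is stationary, so that the two event times enter only through their difference. Zhu et al. (2022) drop this restriction and learn a kernel of the form

$$k(x',x)=\sum_{r=1}^R \psi_r(x')\phi_r(x), \tag{1}$$

where we have absorbed their weights into the features. They check that the fit recovers a stationary exponential kernel, and they suggest comparing non-stationary and stationary kernels more systematically.

An exponential kernel has rank one, so the rank constraint plays no part in that check. Suppose instead that the truth is stationary and has rank above $R$. *Is the best kernel of the form (1) still stationary? If not, how much does it gain by depending on time?* The usual symmetry argument averages a fit over time shifts. It fails here because averaging increases the rank. The answer determines whether time dependence in a fitted kernel can be read as a property of the data.

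**Contribution.** We compare the two classes in the $\ell_2$ distance that appears in the misspecification bound of Zhu et al. (2022, Theorem D.1).

- For completely monotone kernels, the two optimal errors are equal at every rank. For the Omori law, every near-optimal fit is close to an optimal stationary kernel at most times (Theorem 3.2).
- For arbitrary kernels and mark spaces, stationary rank $180R$ matches non-stationary rank $R$ with no loss in error (Theorem 3.5). The factor cannot be lowered below $1.06$, even for large $R$ (Theorem 4.3).
- At every rank, there is a stationary Hawkes kernel whose best fit is non-stationary (Theorem 4.1). At rank one we prove the same for the expected log-likelihood, so the effect persists with unlimited data (Theorem 4.2).

**Related work.** The kernel (1) is the impulse response of a time-varying linear system with $R$ states. Our question is therefore whether time-varying models can beat optimal time-invariant $H^2$ model reduction. In the Hankel operator norm they cannot, by the theorem of Adamjan, Arov and Krein (1971); see Dewilde and van der Veen (1998) for the time-varying theory. In the $\ell_2$ norm, Melchior et al. (2014) and Das et al. (2023) give iterative algorithms for time-varying reduction, and the former relate their solution to the time-invariant one. We know of no earlier comparison of the two global optima.

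Lower bounds on the $H^2$ error have been developed for time-invariant models. Baratchart and Seyfert (2002) identify the scalar error with an approximation number of a Hankel operator on $H^\infty$, and Baratchart et al. (2016) derive lower bounds from this. François et al. (2025) bound the error for a pure delay in discrete time. Theorem 3.5 carries every continuous-time lower bound of this kind over to time-varying models. Dong et al. (2023) factor the kernel in time and lag instead, which is a different notion of rank.

Our proofs use several known tools. These are time-varying balancing (Verriest and Kailath, 1983), the lurking isometry of interpolation theory (Agler and McCarthy, 2002), and Maurey's sampling argument (Pisier, 1981). The fixed-point step in Lemma 3.3 is a matrix-valued substitute for the Borsuk–Ulam argument of Baratchart and Seyfert. Lemma 3.4 is modelled on the atomic decomposition of trace-class Hankel operators (see Peller, 2003).

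## 2 Method

### 2.1 Background: Finite-rank influence kernels

An event is a pair $x=(t,m)\in[0,T)\times\mathcal M$, and the intensity is $\mu+\sum_{t(x')<t(x)}k(x',x)$. Let $\mathcal H=L^2(\mathcal M)$, a real separable Hilbert space. Without marks, $\mathcal H=\mathbb R$.

For times $s<t$, we view $k(s,t)$ as an operator on $\mathcal H$ from the earlier mark to the later one. We write $|\cdot|$ for the Hilbert–Schmidt norm, $\top$ for the adjoint, and $\hat f$ for the Laplace transform. Put

$$\|k\|_2^2=\iint_{0<s<t<T}|k(s,t)|^2\,ds\,dt .$$

The class $\mathcal K_R(T)$ of kernels (1) consists of $k(s,t)=\phi(t)^\top\psi(s)$, where $\psi(s),\phi(t):\mathcal H\to\mathbb R^R$ are continuous on $[0,T]$. Features may have either sign. By density, allowing square-integrable features changes none of the infima below.

Let $\mathcal L$ be the Hilbert space of operator-valued functions with $\|h\|^2=\int_0^\infty|h(u)|^2du<\infty$. The true kernel is $k^*(s,t)=h(t-s)$ with $h\in\mathcal L$. By Kronecker's theorem, the stationary kernels of rank at most $n$ in $\mathcal L$ form the set

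$$\mathcal G_n=\{u\mapsto Ce^{uA}B\},$$

where $A$ is a real matrix of size at most $n$ whose eigenvalues have negative real parts.

### 2.2 Stationary and non-stationary error rates

The two quantities to be compared are

$$S_n(h)=\inf_{g\in\mathcal G_n}\|h-g\|^2,\qquad N_R(h)=\lim_{T\to\infty}\frac1T\inf_{k\in\mathcal K_R(T)}\|k^*-k\|_2^2 .$$

The limit exists because the infimum is superadditive in $T$. Clearly $N_R\le S_R$.

For $k\in\mathcal K_R(T)$ and $t\in[0,T)$, define the *lag profile* $k_t(u)=k(t-u,t)\mathbf 1\{u\le t\}$. Extend it $T$-periodically in $t$, and let $\mathbb E_t$ denote the average over a period. Set

$$\mathcal E(h,k)=\mathbb E_t\|h-k_t\|^2=\frac1T\|k^*-k\|_2^2+\int_0^\infty\min(1,u/T)\,|h(u)|^2du. \tag{2}$$

**Lemma 2.1.** $N_R(h)=\inf\{\mathcal E(h,k):T>0,\ k\in\mathcal K_R(T)\}$.

With the features extended by zero outside $[0,T)$, the rank constraint gives

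$$k_{\tau+y}(x+y)=\phi(\tau+y)^\top\psi(\tau-x)\qquad(0\le\tau<T,\ x\ge0,\ y>0). \tag{3}$$

Thus the past of any time $\tau$ acts on its future through only $R$ numbers.

## 3 Theoretical guarantees for stationary kernels

We begin with a class on which time dependence is useless. In systems theory its members are called relaxation systems (Willems, 1972). All proofs are in Appendix A.

**Assumption 3.1** (Complete monotonicity). We have $h(u)=\int e^{-\beta u}W_\beta\,w(d\beta)$, where $w$ is a positive measure on $(0,\infty)$ and the $W_\beta$ are positive semidefinite operators. The function $u\mapsto\int e^{-\beta u}|W_\beta|\,w(d\beta)$ is square integrable.

**Theorem 3.2** (No symmetry breaking). *Under Assumption 3.1, the following hold for every $R$.*

*(i) $N_R(h)=S_R(h)$.*

*(ii) Suppose that there are no marks, $W_\beta=1$, and the support of $w$ has an accumulation point in $(0,\infty)$. Let $\mathcal O$ be the set of functions $g=\sum_{r\le R}c_re^{-\beta_ru}$ with $c_r\ge0$, $\beta_r>0$ and $\|h-g\|^2=S_R(h)$. Then $\mathcal O$ is nonempty and compact. Along any sequence of rank-$R$ kernels with $\mathcal E(h,k)\to S_R(h)$,*

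$$\mathbb E_t\operatorname{dist}(k_t,\mathcal O)^2\to0 .$$

*Remark 3.1 (Scope).* Both parts apply to the Omori law $(c+u)^{-p}$ with $c>0$ and $p>1/2$. Part (i) also holds for $h(u)=f(u)K$, with $f\in L^2$ completely monotone and $K$ any Hilbert–Schmidt mark kernel. Indeed, if $K=UK_0$ is the polar decomposition, then

$$\mathcal E(h,k)\ge\mathcal E(fK_0,U^\top k)\ge S_R(fK_0)\ge S_R(h).$$

For general kernels we convert a non-stationary fit into a stationary one in two steps. The first step loses a factor in the error.

**Lemma 3.3.** *For $h\in\mathcal L$, $k\in\mathcal K_R(T)$ and $n\ge R$,*

$$S_n(h)\le\frac{n+1}{n+1-R}\,\mathcal E(h,k).$$

The second step concerns the time average $\bar k=\mathbb E_tk_t$. Its rank is usually infinite, but it is a mixture of damped oscillations with controlled total weight. Let $\mathcal A=\{g\in\mathcal G_2:\|g\|\le1\}$.

**Lemma 3.4.** *For $k\in\mathcal K_R(T)$ and $g\in\mathcal G_n$,*

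$$\bar k-g\in\pi\sqrt{(R+n)\,\mathcal E(g,k)}\cdot\overline{\operatorname{conv}}\,\mathcal A .$$

A non-stationary fit pays for its own variance over time. Sampling from the mixture in Lemma 3.4 produces a random stationary kernel with essentially the same mean and a smaller variance. This removes the loss in Lemma 3.3.

**Theorem 3.5** (Time dependence is worth at most a constant factor in rank). *For every mark space, every $h\in\mathcal L$ and every $R$,*

$$S_{180R}(h)\le N_R(h)\le S_R(h).$$

*More generally, let $q$ be a quadratic form on $\mathcal L$ with $c\|f\|^2\le q(f)\le\kappa c\|f\|^2$ for some $c>0$. If $n=180\lceil\kappa\rceil R$, then every $k\in\mathcal K_R(T)$ satisfies*

$$\inf_{g\in\mathcal G_n}q(h-g)\le\mathbb E_t\,q(h-k_t).$$

*Remark 3.2 (Intensity prediction).* Consider a stationary unmarked Hawkes process with $0\le h\in L^2$, branching ratio $\rho=\int h<1$ and mean rate $\bar\lambda$. By Hawkes (1971),

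$$q(f):=\operatorname{Var}\sum_{t_i<t}f(t-t_i)=\frac{\bar\lambda}{2\pi}\int\frac{|\hat f(i\omega)|^2}{|1-\hat h(i\omega)|^2}\,d\omega .$$

So the theorem applies with $\kappa=(1+\rho)^2/(1-\rho)^2$. In mean squared intensity error, no rank-$R$ model beats the stationary class of rank $180\lceil\kappa\rceil R$ with a fitted constant background. This holds even if the rank-$R$ model has a deterministic time-varying background.

## 4 Examples of symmetry breaking

**Delayed excitation.** Let $h_\varepsilon=\mathbf 1_{[1,1+\varepsilon]}$. A non-stationary model can count the events in a short window, hold the count for one time unit, and then release it. A stationary model has to treat all windows alike.

**Theorem 4.1** (Every rank). *For $0<\varepsilon<R^{-2}$,*

$$\|h_\varepsilon\|^2-N_R(h_\varepsilon)\ge R\varepsilon^2\,\frac{1-\sqrt\varepsilon}{1+R\sqrt\varepsilon},\qquad \|h_\varepsilon\|^2-S_R(h_\varepsilon)\le c_R\,\varepsilon^2,$$

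*where $c_1=1/e$ and $c_R=R-e^{-4R}$ for $R\ge2$. The first bound uses only nonnegative features. In particular, $N_R(h_\varepsilon)<S_R(h_\varepsilon)$ for small $\varepsilon$.*

*Remark 4.1.* Lemma 3.3 and the triangle inequality give, for all $f\in\mathcal L$,

$$\sqrt{S_R(h)}\le\sqrt{\mathcal E(h,k)}+(1+\sqrt{R+1})\sqrt{\mathcal E(f,k)}.$$

Hence when $N_R<S_R$, near-optimal fits stay a fixed distance from every stationary kernel, whatever its rank.

**Maximum likelihood.** Consider the stationary Hawkes process on $\mathbb R$ with background $\mu=\varepsilon$, kernel $\varepsilon h_\varepsilon$ and intensity $\lambda^*$. Call a kernel periodic if $k(s+P,t+P)=k(s,t)$ for some $P>0$. For a nonnegative periodic kernel with intensity $\lambda$, the expected log-likelihood per unit time exceeds that of the zero kernel by

$$\Delta(k)=\mathbb E_t\,\mathbb E\big[\lambda^*(t)\log(\lambda(t)/\mu)-\lambda(t)+\mu\big].$$

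**Theorem 4.2** (The likelihood prefers a non-stationary kernel). *As $\varepsilon\to0$,*

$$\sup_{c\ge0,\ \beta>0}\Delta\big(ce^{-\beta(t-s)}\big)\le(1+o(1))\frac{\varepsilon^4}{2e}.$$

*On the other hand, some periodic rank-one kernel with continuous nonnegative features has $\Delta(k)\ge(1-o(1))\,\varepsilon^4/2$.*

**Large rank.** The advantage cannot be cancelled by adding $o(R)$ stationary terms.

**Theorem 4.3** (Proportional gap). *For every $R\ge3$ there is an unmarked kernel $h\ge0$ with $\int h<1$ such that $N_R(h)<S_n(h)$ for all $n\le1.06R-3$.*

## 5 Discussions

Time dependence in a fitted kernel can come from the rank constraint alone. It does so for delayed excitation, even at the population optimum. For Omori-type decay it brings no gain in $\ell_2$ error. In general, a least-squares comparison with stationary models is evidence of non-stationarity once those models are allowed a sufficient constant multiple of the rank.

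Several questions remain open. The best factor in Theorem 3.5 for large $R$ lies between $1.06$ and $180$. At equal rank, Lemma 3.3 gives $S_R\le(R+1)N_R$. This is sharp for $R=1$ and signed $h$ (Appendix A.8), but we do not know whether the ratio is bounded in $R$. The stationary kernel in Theorem 3.5 may take negative values. Finally, Theorems 3.2 and 3.5 concern quadratic losses, and we have not proved versions for the log-likelihood.

## A Proofs

### A.1 Proof of Lemma 2.1

By (2), $N_R=\lim_T\inf_k\mathcal E(h,k)$, which is at least the stated infimum.

Conversely, fix $k\in\mathcal K_R(T)$ and repeat its features on $J$ consecutive blocks of length $T$. On block $j$, multiply $\psi$ by $M^j$ and $\phi$ by $M^{-j}$. As $M\to\infty$, the influence between different blocks vanishes, and the lag profiles tend to the periodic extension of $k_t$. So the infimum of $\mathcal E$ at horizon $JT$ is at most $\mathcal E(h,k)$. Let $J\to\infty$. ∎

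### A.2 Proof of Theorem 3.2

Fix $k\in\mathcal K_R(T)$. We construct stationary kernels $g_t\in\mathcal G_R$ which, on average over $t$, have smaller norm than $k_t$ and larger inner product with $h$.

*Step 1: Construction.* For $\eta>0$, put

$$P(t)=\eta I+\int_0^t\psi\psi^\top,\qquad Q(t)=\eta I+\int_t^T\phi\phi^\top .$$

Let $G(t)$ be the positive definite square root of $P^{-1/2}(P^{1/2}QP^{1/2})^{1/2}P^{-1/2}$. It is $C^1$ in $t$, and $\Sigma:=GPG=G^{-1}QG^{-1}$.

Set $A=\dot GG^{-1}$, $B=G\psi$ and $C=G^{-1}\phi$. Differentiating the two expressions for $\Sigma$ gives

$$\dot\Sigma=A\Sigma+\Sigma A^\top+BB^\top=-A^\top\Sigma-\Sigma A-CC^\top .$$

With $L=-(A+A^\top)/2$, $V=(B+C)/2$ and $Y=(C-B)/2$, this yields

$$L\Sigma+\Sigma L=VV^\top+YY^\top. \tag{4}$$

Testing (4) on eigenvectors of $L$ shows that $L\succeq0$ and that $V^\top$ vanishes on $\ker L$. Hence

$$g_t(u)=V(t)^\top e^{-uL(t)}V(t)$$

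belongs to $\mathcal G_R$.

*Step 2: Norms.* By (4), $\int_0^\infty e^{-uL}VV^\top e^{-uL}du\preceq\Sigma$, so $\|g_t\|^2\le\operatorname{tr}V^\top\Sigma V$. Moreover,

$$\operatorname{tr}V^\top\Sigma V+\operatorname{tr}Y^\top\Sigma Y=\tfrac12\operatorname{tr}\psi^\top Q\psi+\tfrac12\operatorname{tr}\phi^\top P\phi .$$

The right side has integral $\|k\|_2^2+O(\eta)$ over $[0,T]$. Therefore

$$\mathbb E_t\|g_t\|^2+\mathbb E_t\operatorname{tr}Y^\top\Sigma Y\le\mathbb E_t\|k_t\|^2+O(\eta). \tag{5}$$

*Step 3: Laplace transforms.* Fix $\beta>0$ and $\xi\in\mathcal H$. Put $b=B\xi$, $c=C\xi$, $v=V\xi$, $M=\beta I+L$ and $z=M^{-1}v$. Write $|x|_M^2=x^\top Mx$. Define

$$x(t)=G(t)\int_0^te^{-\beta(t-s)}\psi(s)\xi\,ds,\qquad y(s)=G(s)^{-1}\int_s^Te^{-\beta(t-s)}\phi(t)\xi\,dt .$$

Then $c\cdot x=\langle\xi,\hat k_t(\beta)\xi\rangle$ and $v\cdot z=\langle\xi,\hat g_t(\beta)\xi\rangle$. By Fubini's theorem, $\mathbb E_t\,c\cdot x=\mathbb E_t\,b\cdot y$.

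We have $\dot x=(A-\beta)x+b$ with $x(0)=0$, and $-\dot y=(A^\top-\beta)y+c$ with $y(T)=0$. Integrating the derivatives of $|x|^2$ and $|y|^2$ gives

$$\mathbb E_t|x|_M^2\le\mathbb E_t\,b\cdot x,\qquad \mathbb E_t|y|_M^2\le\mathbb E_t\,c\cdot y .$$

Expanding the squares and using $2v=b+c$, we obtain

$$\mathbb E_t\big(|x-z|_M^2+|y-z|_M^2\big)\le2\,\mathbb E_t(v\cdot z-c\cdot x)=2\,\mathbb E_t\langle\xi,(\hat g_t-\hat k_t)(\beta)\xi\rangle. \tag{6}$$

Apply (6) to the eigenvectors of $W_\beta$, weight by the eigenvalues, and integrate against $w$. This gives $\mathbb E_t\langle h,g_t-k_t\rangle\ge0$. By (5),

$$\mathcal E(h,k)+O(\eta)\ge\mathbb E_t\|h-g_t\|^2+\mathbb E_t\operatorname{tr}Y^\top\Sigma Y+2\,\mathbb E_t\langle h,g_t-k_t\rangle\ge S_R(h). \tag{7}$$

Letting $\eta\to0$ and using Lemma 2.1 proves (i).

*Step 4: Near-optimal fits.* In the setting of (ii), let $\mathcal P$ be the set of sums of at most $R$ decaying exponentials with nonnegative coefficients. Each $g_t$ lies in $\mathcal P$, so (7) and (i) give $\inf_{\mathcal P}\|h-g\|^2=S_R$.

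Take a minimizing sequence in $\mathcal P$. Its terms are nonnegative functions, so each is bounded in norm. Along a subsequence, each term either converges in norm to an exponential or tends weakly to zero. The weak limit $g$ lies in $\mathcal P$, so $\|h-g\|^2\ge S_R$, which forces norm convergence. Thus $\mathcal O$ is nonempty and compact. It also follows that for each $\delta>0$ there is $C_\delta$ with

$$\operatorname{dist}(g,\mathcal O)^2\le\delta+C_\delta\big(\|h-g\|^2-S_R\big)\qquad(g\in\mathcal P).$$

Now let $\mathcal E(h,k)\to S_R$, take $\xi=1$, and choose $\eta$ along the sequence so that the $O(\eta)$ term tends to zero. By (6) and (7),

$$\mathbb E_t\operatorname{dist}(g_t,\mathcal O)^2\to0,\qquad\mathbb E_tY^\top\Sigma Y\to0,\qquad\int\mathbb E_t|x-z|_M^2\,w(d\beta)\to0 .$$

The Cauchy–Schwarz inequality gives $xx^\top\preceq\Sigma/(2\beta)$. Since $c=v+Y$,

$$|\hat k_t(\beta)-\hat g_t(\beta)|=|Y\cdot x+v\cdot(x-z)|\le\Big(\frac{Y^\top\Sigma Y}{2\beta}\Big)^{1/2}+\hat g_t(\beta)^{1/2}|x-z|_M .$$

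The averages $\mathbb E_t\|g_t\|^2$ and $\mathbb E_t\|k_t\|^2$ are bounded. Hence $\mathbb E_t|\langle f,k_t-g_t\rangle|\to0$ for each $f(u)=\int_Je^{-\beta u}w(d\beta)$ with $J\subset(0,\infty)$ a compact interval.

These functions span a dense subspace. Indeed, a function orthogonal to all of them has a Laplace transform that vanishes on the support of $w$, and hence everywhere. Approximating the compact set $h-\mathcal O$ by finitely many elements of this subspace gives $\mathbb E_t\langle h-g_t,k_t-g_t\rangle\to0$. Finally,

$$\|k_t-g_t\|^2=\|h-k_t\|^2-\|h-g_t\|^2+2\langle h-g_t,k_t-g_t\rangle,$$

so $\mathbb E_t\|k_t-g_t\|^2\to0$. This proves (ii). ∎

### A.3 Proof of Lemma 3.3

*Step 1: Reduction to matrices.* Let $(\ell_j)_{j\ge0}$ be the orthonormal Laguerre basis of $L^2(0,\infty)$, given by

$$\hat\ell_j(z)=\frac{\sqrt2\,\theta(z)^j}{1+z},\qquad\theta(z)=\frac{1-z}{1+z}.$$

Both sides of the lemma are continuous in $h$. So we may assume that $h=\sum_{j<J}h_j\ell_j$ with $J>n$, and that $h=\Pi h\Pi$ for a finite-rank orthogonal projection $\Pi$. Replacing $k$ by $\Pi k\Pi$ does not increase $\mathcal E$, so we may take $\mathcal H=\mathbb R^d$.

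Let $U$ be the space of functions $\sum_{j<J}\xi_j\ell_j$ with $\xi_j\in\mathbb R^d$. Let $A$ be the backward shift of coefficients on $U$, let $C$ extract $\xi_0$, and let $B\xi=h(\cdot)\xi$. Then $A$ is nilpotent, $h_j=CA^jB$, and $A^\top A+C^\top C=I$.

Let $P_\tau$ be the orthogonal projection of $L^2((0,\infty);\mathbb R^d)$ onto $\{\phi(\tau+\cdot)^\top\zeta:\zeta\in\mathbb R^R\}$. Let $P$ be the compression of $\mathbb E_\tau P_\tau$ to $U$, so that $P\succeq0$ and $\operatorname{tr}P\le R$. Let the columns of $W$ be $n$ leading orthonormal eigenvectors of $P$. On their orthogonal complement, $P\preceq\frac R{n+1}I$.

*Step 2: A fixed point.* Put $F=F(X)=AXA^\top+BB^\top$ and $X_\infty=\sum_jA^jBB^\top(A^\top)^j$. For $\eta>0$, consider the continuous map

$$X\mapsto FW(W^\top FW+\eta I)^{-1}W^\top F .$$

Its value lies between $0$ and $F(X)$, so it preserves $\{0\preceq X\preceq X_\infty\}$. By Brouwer's theorem it has a fixed point. That point has rank at most $n$ and satisfies $X\preceq F$ and $W^\top(F-X)W\preceq\eta I$.

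Let $\eta\to0$ along a convergent subsequence. We obtain $X\succeq0$ of rank at most $n$ with

$$D:=AXA^\top+BB^\top-X\succeq0,\qquad DW=0 .$$

Write $X=VV^\top$, where $V$ has $n$ columns, and write $D=ZZ^\top$. Since $VV^\top+ZZ^\top=AVV^\top A^\top+BB^\top$, there is a block contraction with

$$[V\ \ Z]=[AV\ \ B]\begin{pmatrix}\alpha&\gamma\\ \beta&\delta\end{pmatrix}.$$

Iterating the first block column and substituting into the second gives

$$V=\sum_jA^jB\beta\alpha^j,\qquad Z=\sum_jA^jBb_j,\qquad b(z):=\sum_jb_jz^j=\delta+z\beta(I-z\alpha)^{-1}\gamma .$$

For $\zeta=(I-z\alpha)^{-1}\gamma\xi$, the contraction sends $(z\zeta,\xi)$ to $(\zeta,b(z)\xi)$. Hence $\|b(z)\|_{\rm op}\le1$ for $|z|<1$.

*Step 3: $S_n(h)\le\operatorname{tr}D$.* Since $\alpha^\top\alpha+\beta^\top\beta\preceq I$, we have $\sum_j(\alpha^\top)^j\beta^\top\beta\alpha^j\preceq I$. Define

$$g=\sum_jCV(\alpha^\top)^j\beta^\top\ell_j .$$

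The restriction $a$ of $\alpha^\top$ to the span of the columns of all the $(\alpha^\top)^j\beta^\top$ has spectral radius below one. The identity

$$\sum_ja^j\ell_j(u)=\sqrt2\,(I+a)^{-1}e^{-u(I-a)(I+a)^{-1}}$$

then shows that $g\in\mathcal G_n$. Also $\|g\|^2\le\operatorname{tr}CXC^\top=\langle h,g\rangle$. Therefore

$$\|h-g\|^2\le\|h\|^2-\operatorname{tr}CXC^\top=\operatorname{tr}D .$$

*Step 4: Bounding $\operatorname{tr}D$.* The function $b\circ\theta$ is rational and bounded on the right half-plane. So it is the Laplace transform of a finite matrix-valued measure $\nu$ on $[0,\infty)$. Put

$$(f\star\nu)(y)=\int f(x+y)\,\nu(dx).$$

By Plancherel's theorem, $\|f\star\nu\|\le\|f\|$. Multiplication by $\theta$ is the forward Laguerre shift, and its adjoint is the backward shift. Hence $h\star\nu=\sum_jA^jBb_j=Z$.

By (3), the columns of $y\mapsto(k_{\tau+y}\star\nu)(y)$ lie in the range of $P_\tau$. Using periodicity to substitute $t=\tau+y$, we get

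$$\begin{aligned}\operatorname{tr}(I-P)D=\mathbb E_\tau|(I-P_\tau)Z|^2&\le\mathbb E_\tau\int_0^\infty\big|\big((h-k_{\tau+y})\star\nu\big)(y)\big|^2dy\\&=\mathbb E_t\|(h-k_t)\star\nu\|^2\le\mathcal E(h,k).\end{aligned}$$

Since $DW=0$, the left side is at least $\big(1-\frac R{n+1}\big)\operatorname{tr}D$. ∎

### A.4 Proof of Lemma 3.4

Put $e_t=k_t-g$ and $E=\mathbb E_t\|e_t\|^2=\mathcal E(g,k)$. Let $f\in\mathcal L$ satisfy $\langle f,a\rangle\le1$ for all $a\in\mathcal A$. By the bipolar theorem, it suffices to show that $\langle f,\bar k-g\rangle\le\pi\sqrt{(R+n)E}$.

For $\sigma>0$, real $\omega$ and complex unit vectors $\xi,\zeta$, the real part of $\sqrt{2\sigma}\,e^{-(\sigma+i\omega)u}\xi\zeta^\top$ lies in $\mathcal A$. Hence

$$\|\hat f(\sigma+i\omega)\|_{\rm op}\le(2\sigma)^{-1/2}. \tag{8}$$

Consider the Hilbert–Schmidt operators on $L^2((0,\infty);\mathcal H)$, with input variable $x$, whose kernels are

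$$\Gamma(y,x)=\frac{(xy)^{1/4}f(x+y)}{x+y},\qquad X_\tau(y,x)=(xy)^{-1/4}e_{\tau+y}(x+y).$$

Average over $\tau$, integrate along the lines $x+y=u$, and use $\int_0^u(x(u-x))^{-1/2}dx=\pi$. This gives

$$\mathbb E_\tau\langle\Gamma,X_\tau\rangle=\langle f,\bar k-g\rangle,\qquad\mathbb E_\tau|X_\tau|^2=\pi E .$$

By (3), $X_\tau$ has rank at most $R+n$, so its trace norm is at most $\sqrt{R+n}\,|X_\tau|$. It remains to prove that $\|\Gamma\|_{\rm op}\le\sqrt\pi$.

By (8) and Plancherel's theorem, the operator with kernel $e^{-\sigma(x+y)/2}f(x+y)$ has norm at most $\sigma^{-1/2}$. Writing $(x+y)^{-1}=\int_0^\infty e^{-\sigma(x+y)}d\sigma$, we find

$$|\langle\Gamma p,p'\rangle|\le\int_0^\infty\sigma^{-1/2}\,\|x^{1/4}e^{-\sigma x/2}p\|\,\|y^{1/4}e^{-\sigma y/2}p'\|\,d\sigma\le\sqrt\pi\,\|p\|\,\|p'\| .$$

The last step uses the Cauchy–Schwarz inequality and $\int_0^\infty\sigma^{-1/2}x^{1/2}e^{-\sigma x}d\sigma=\sqrt\pi$. ∎

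### A.5 Proof of Theorem 3.5

Let $v=\mathcal E(\bar k,k)$ be the variance of the lag profile. Then

$$\mathbb E_t\,q(h-k_t)=q(h-\bar k)+\mathbb E_t\,q(k_t-\bar k)\ge q(h-\bar k)+cv. \tag{9}$$

If $v=0$, Lemma 3.3 puts $\bar k$ in the closure of $\mathcal G_R$, and we are done.

Otherwise, apply Lemma 3.3 to the target $\bar k$ with $n=2R$. It gives $g_0\in\mathcal G_{2R}$ with $\|\bar k-g_0\|^2\le2v$, so that $\mathcal E(g_0,k)\le3v$. By Lemma 3.4,

$$\bar k-g_0\in\Lambda\,\overline{\operatorname{conv}}\,\mathcal A,\qquad\Lambda=3\pi\sqrt{Rv}.$$

Choose a finitely supported random $a\in\mathcal A$ for which $g_0+\Lambda\,\mathbb Ea$ is arbitrarily close to $\bar k$. Take $m=89\lceil\kappa\rceil R$ independent copies $a_i$, and put

$$g=g_0+\frac\Lambda m\sum_{i=1}^ma_i .$$

Its rank is at most $2R+2m\le180\lceil\kappa\rceil R$. Since $9\pi^2<89$,

$$\mathbb E\,q(h-g)\le q(h-\mathbb Eg)+\frac{\kappa c\Lambda^2}m\le q(h-\mathbb Eg)+cv .$$

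Let $\mathbb Eg\to\bar k$ and compare with (9). This proves the general statement. The case $q=\|\cdot\|^2$, together with Lemma 2.1, gives $S_{180R}\le N_R$. ∎

### A.6 Proof of Theorem 4.1

*Non-stationary fit.* Let $\delta=\sqrt\varepsilon$, $T=1+R\delta$ and $I_r=[(r-1)\delta,r\delta)$. Take

$$k(s,t)=\delta\sum_{r=1}^R\mathbf 1_{I_r}(s)\,\mathbf 1_{I_r}(t-1). \tag{10}$$

Then $\langle k^*,k\rangle=R\delta(\varepsilon\delta-\varepsilon^2/2)$ and $\|k\|_2^2=R\varepsilon^2$. Hence $\|h_\varepsilon\|^2-\mathcal E(h_\varepsilon,k)=R\varepsilon^2(1-\delta)/T$, and Lemma 2.1 gives the first bound.

*Stationary fits.* Let $0\ne g\in\mathcal G_R$. Its left translates span a complex space $\mathcal V$ of dimension at most $R$. Put

$$\chi(u)=\sup\{|f(u)|^2:f\in\mathcal V,\ \|f\|\le1\}.$$

An orthonormal basis shows that $\int\chi=\dim\mathcal V\le R$. Left translation is a contraction of $\mathcal V$, so $\chi$ is nonincreasing. Consequently $\chi(1)\le R$, which is the continuous-time form of the bound of François et al. (2025). Also,

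$$\|h_\varepsilon\|^2-\|h_\varepsilon-g\|^2\le\frac{\langle h_\varepsilon,g\rangle^2}{\|g\|^2}\le\varepsilon^2\chi(1).$$

We need a uniform gap below $R$. The space $\mathcal V$ contains an exponential, so $\chi(u)\ge2ae^{-2au}$ for some $a>0$.

- If $R=1$, this is an equality, and $\chi(1)\le1/e$.
- If $a\le2R$, then $\chi(1)\le R-\int_1^\infty\chi\le R-e^{-4R}$.
- If $a>2R$, then $\int_0^{1/(2R)}\chi\ge1-e^{-2}$, so $(1-\frac1{2R})\chi(1)\le R-1+e^{-2}$. Since $\chi(1)\le R$, we get $\chi(1)\le R-\frac12+e^{-2}<R-e^{-4R}$. ∎

### A.7 Proof of Theorem 4.2

The mean rate is $\bar\lambda=\varepsilon/(1-\varepsilon^2)$. With $r=\sum_{j\ge1}(\varepsilon h_\varepsilon)^{*j}$, the second factorial moment density at lag $u>0$ is $\bar\lambda^2+\bar\lambda r(u)+\bar\lambda\int r(s)r(s+u)\,ds$ (Hawkes, 1971). Here $r\le\bar\lambda$ and $\int r=\varepsilon\bar\lambda$, so this density is at most $3\varepsilon^2$ for small $\varepsilon$.

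Write the candidate kernel as $\varepsilon k$. Put $x=\sum_{t_i<t}k(t_i,t)$ and $y=\sum_{t_i<t}h_\varepsilon(t-t_i)$. Then

$$\Delta(\varepsilon k)=\varepsilon\,\mathbb E_t\mathbb E\big[y\log(1+x)-\varphi(x)\big],$$

where $\varphi(x)=x-\log(1+x)$ is increasing and lies between $\frac{x^2}{2(1+x)}$ and $\frac{x^2}2$.

*Stationary fits.* Let $k=ce^{-\beta(t-s)}$ and $m=\varepsilon/\beta$. The moment bound gives

$$\mathbb E[y\log(1+x)]\le\mathbb E[yx]\le cp,\qquad p=\frac{\varepsilon^2(e^{-\beta}+3m)}{1-\varepsilon^2}.$$

Let $x_0\le x$ be the contribution of the Poisson immigrants (Hawkes and Oakes, 1974). Its $j$th cumulant is $mc^j/j$. With $\sigma=m/2+m^2$, we have $\mathbb Ex_0^2=c^2\sigma$ and $\mathbb Ex_0^3\le c^3(1+m)\sigma$. By the Cauchy–Schwarz inequality,

$$\mathbb E\varphi(x)\ge\frac{(\mathbb Ex_0^2)^2}{2(\mathbb Ex_0^2+\mathbb Ex_0^3)}\ge\frac{c^2\sigma}{2(1+c(1+m))}.$$

If $\Delta>0$, it follows that

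$$\frac{c(1+m)}{1+c(1+m)}\le\frac{2p(1+m)}\sigma\le\frac{4p}m=O(\varepsilon),$$

uniformly in $\beta$. Maximizing the resulting quadratic in $c$ gives $\Delta\le(1+O(\varepsilon))\,\varepsilon p^2/(2\sigma)$. The first claim now follows from

$$\frac{(e^{-\beta}+3m)^2}\sigma\le\frac{2e^{-2\beta}}m+9\le\frac1{e\varepsilon}+9 .$$

*Non-stationary fit.* Repeat (10), with $R=1$, on blocks of length $1+\delta$, with no influence between blocks. Let $\mathbb N$ be the counting measure. For $t\in I_1+1$ we have $x=\delta\,\mathbb N(I_1)$ and

$$y\log(1+x)\ge\log(1+\delta)\,\mathbb N\big(I_1\cap[t-1-\varepsilon,t-1]\big).$$

At the other times in the block, $x=0$. Hence

$$\Delta\ge\frac\varepsilon{1+\delta}\Big[\bar\lambda\log(1+\delta)\Big(\varepsilon\delta-\frac{\varepsilon^2}2\Big)-\frac{\delta^3}2\big(\bar\lambda\delta+3\varepsilon^2\delta^2\big)\Big]=(1-o(1))\frac{\varepsilon^4}2 .$$

By the moment bound, $\Delta$ is Lipschitz for the norm $\mathbb E_t\|k_t\|_{L^1}$. Smooth the indicators and scale the blocks as in A.1. This gives periodic rank-one kernels with continuous nonnegative features whose values of $\Delta$ approach that of the block kernel. ∎

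### A.8 Proof of Theorem 4.3

*Step 1: One oscillation.* Let $h_0(u)=e^{-u}\cos(\omega u-\pi/4)$ and

$$a=\|h_0\|^2=\frac14\Big(1+\frac\omega{1+\omega^2}\Big).$$

With $x=1+\beta$, the projection of $h_0$ on $e^{-\beta u}$ has squared norm

$$\frac{\beta(x+\omega)^2}{(x^2+\omega^2)^2}\le\frac{2x}{x^2+\omega^2}\le\frac1\omega .$$

So $S_1(h_0)\ge a-1/\omega$. Now consider the rank-one kernel

$$e^{-(t-s)}\cos(\omega t-\tfrac\pi4)\cos\omega s=\tfrac12h_0(t-s)+\tfrac12e^{-(t-s)}\cos\big(\omega(t+s)-\tfrac\pi4\big).$$

Per unit time as $T\to\infty$, its inner product with $h_0(t-s)$ is $a/2$ and its squared norm is $a/4+1/16$. Its best multiple $k_0$ therefore has error rate $a-b$, where $b=a^2/(a+1/4)$. Letting $\omega\to\infty$ shows that $S_1\le2N_1$ is sharp.

From now on take $\omega=7$. Then $a=0.285<2/7$ and $7b>1.06$. In particular,

$$S_n(h_0)\ge a-n/7\qquad\text{for all }n\ge0. \tag{11}$$

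*Step 2: Many scales.* Let $m=R-1$ and $n=\lfloor1.06m\rfloor$. For $L>1$, define the unitary maps $U_jf(u)=L^{j/2}f(L^ju)$, and put $h_L=\sum_{j=1}^mU_jh_0$.

Fit $h_L$ by $\sum_jL^{j/2}k_0(L^js,L^jt)$. The $j$th error term is bounded by $3L^{j/2}e^{-L^j(t-s)}$, so the cross terms vanish as $L\to\infty$. Thus

$$\limsup_{L\to\infty}N_m(h_L)\le m(a-b).$$

For the stationary error, take $g_L\in\mathcal G_n$ along a sequence realizing $\liminf_LS_n(h_L)$. Pass to a subsequence on which $U_j^{-1}g_L$ converges weakly to some $f_j$ for every $j$. We may also assume that $z/L^j$ converges on the Riemann sphere for every $j$ and every pole $z$ of $\hat g_L$, listed with multiplicity. Let $n_j$ count the poles for which this limit is finite and nonzero. Then $\sum_jn_j\le n$.

Write the Laplace transform of $U_j^{-1}g_L$ as $p_L/q_L$, with the coefficient vector of $q_L$ normalized. Along a further subsequence, $q_L\to q\ne0$, and $q$ has $n_j$ nonzero roots. Weak convergence gives pointwise convergence of the transforms, so $p_L$ converges too, and $\hat f_j=p/q$. Since $f_j\in L^2$, this function has no pole at zero and vanishes at infinity. Hence $f_j\in\mathcal G_{n_j}$.

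Put $d_j=h_0-f_j$. The functions $U_jd_j$ are asymptotically orthogonal, and $U_j^{-1}(h_L-g_L)\to d_j$ weakly. Therefore, using (11),

$$\|h_L-g_L\|^2\ge2\Big\langle h_L-g_L,\sum_jU_jd_j\Big\rangle-\Big\|\sum_jU_jd_j\Big\|^2\longrightarrow\sum_j\|d_j\|^2\ge ma-\frac n7 .$$

Since $n/7<mb$, we have $N_m(h_L)<S_n(h_L)$ for large $L$.

*Step 3: Positivity.* Fix such an $L$. Choose $M$ so that $h=h_L+Me^{-u}\ge0$. Adding or removing an exponential costs one unit of rank, so

$$N_R(h)\le N_m(h_L)<S_n(h_L)\le S_{n-1}(h).$$

Here $n-1\ge\lfloor1.06R\rfloor-3$. Multiplying $h$ by a small positive constant makes $\int h<1$ and preserves the inequality. ∎
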